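# Parametric Convergence Rates for Misspecified Log-Concave Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

The log-concave MLE is a convex relaxation of the MLE over densities on a polytope whose negative logarithm is a maximum of $k$ affine functions. If the data come from such a density and $d\ge5$, the relaxation is loose: its squared Hellinger risk is about $n^{-4/d}$. We ask what happens when the $k$-piece density is only the log-concave *projection* of the data distribution, and we find that misspecification makes the estimator faster. If the data are more dispersed than their projection by a margin $\lambda$, the risk is at most of order $n^{-1}\lambda^{-(d-4)/2}$ times an explicit logarithm. This bound is sharp for $n^{-2/d}\le\lambda\le1$, including the logarithm. Moreover, on an open set of densities the relaxation is asymptotically tight in every dimension. There the log-concave MLE has exactly $k$ pieces outside a set of volume $O(\log^d n/n)$, it is within $o_P(n^{-1/2})$ of the $k$-piece MLE, and it is $\sqrt n$-asymptotically normal in $L_1$.

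## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. observations in $\mathbb R^d$ with law $\mathbb P$ and empirical measure $\mathbb P_n$. Let $\mathcal F_d$ be the class of upper semicontinuous log-concave densities. The log-concave MLE is

$$\widehat f_n:=\operatorname*{argmax}_{f\in\mathcal F_d}\int\log f\,d\mathbb P_n .$$

It can be computed by convex programming (Cule et al., 2010). Whether or not $\mathbb P$ is log-concave, $\widehat f_n$ converges to the *log-concave projection* $f_0:=\operatorname{argmax}_{f\in\mathcal F_d}\int\log f\,d\mathbb P$ (Cule and Samworth, 2010; Dümbgen et al., 2011). We use the losses

$$h^2(\widehat f_n,f_0):=\frac12\int\Big(\sqrt{\widehat f_n}-\sqrt{f_0}\Big)^2\ \le\ d_X^2(\widehat f_n,f_0):=\int\log\frac{\widehat f_n}{f_0}\,d\mathbb P_n .$$

For a polytope $\mathcal P\subset\mathbb R^d$, let $\mathcal G(k,\mathcal P)$ be the class of densities

$$f_0=e^{-\phi_0}\mathbf 1_{\mathcal P},\qquad \phi_0=\max_{1\le j\le k}a_j,\qquad a_j\text{ affine}.\tag{1}$$

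When the data are drawn from such a density, the risk of $\widehat f_n$ is $1/n$ up to logarithms for $d=1$ (Kim et al., 2018) and for $d\in\{2,3\}$ (Feng et al., 2021). For $d\ge4$, Kur and Guntuboyina (2025) proved the bound $n^{-4/d}$ up to logarithms, and showed that the exponent cannot be improved.

Kur and Guntuboyina regard $\widehat f_n$ as a convex relaxation of the restricted MLE

$$\bar f_{n,k}:=\operatorname*{argmax}_{f\in\mathcal G(k,\mathcal P)}\int\log f\,d\mathbb P_n ,$$

which solves a non-convex problem and needs $k$ and $\mathcal P$ as input. Their lower bound shows that for $d\ge5$ the relaxation loses a power of $n$. We ask: **for which data distributions is this relaxation tight?**

The two estimators have the same target whenever the projection of $\mathbb P$ lies in $\mathcal G(k,\mathcal P)$. The distributions with a given projection $f_0$ form an infinite-dimensional convex set, which we call the *fiber* of $f_0$. The results above concern one point of the fiber, namely $f_0$ itself. Elsewhere on it, the best general bound we know is that of Barber and Samworth (2021), which is $n^{-1/(2d)}$ up to logarithms. One might therefore expect the well-specified point to be the easiest. For $d\geq 5$, it turns out to have the slowest rate of any bounded density in the fiber.

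**Our contributions:** We define a margin $\lambda$ that measures how deep $\mathbb P$ lies in the fiber. Theorems 1 and 2 show that, for $d\ge5$, the risk falls from $n^{-4/d}$ to $n^{-1}\log^{d-1}n$ as $\mathbb P$ moves from $f_0$ into the fiber, and they give its exact order along the way.

Theorem 3 shows that, under an additional boundary condition, $\widehat f_n$ recovers the $k$ pieces and is asymptotically equivalent to $\bar f_{n,k}$. To our knowledge, this is the first $\sqrt n$ limit law for the multivariate log-concave MLE as a density. Theorem 4 shows that this behavior occurs on an open set of densities, although $\mathcal G(k,\mathcal P)$ is finite-dimensional.

**Organization of this paper:** The results are stated in §2. Examples and related work are in §3, and open problems are in §4. We prove Theorem 1 in §5, Theorem 2 in §6, and Theorems 3 and 4 in §7. Appendix A lists the published facts (F1)–(F6) that we use, and Appendix B contains the remaining verifications.

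## 2 Main Results

Fix $f_0$ as in (1). We assume that the $a_j$ are distinct and that each *cell* $K_j:=\{x\in\mathcal P:\phi_0(x)=a_j(x)\}$ has nonempty interior. Throughout, $\mathbb P$ has a density $p\le M$ supported on $\mathcal P$, and $|A|$ denotes volume. Unless stated otherwise, implicit constants depend only on $f_0$ and $M$, and $n\ge n_0(f_0,M)$.

**Definition 1.** *The density $p$ has* margin $\lambda\ge0$ *over $f_0$ if, for every $j$ and every bounded convex $u:K_j\to\mathbb R$,*

$$\int_{K_j}u\,(p-f_0)\ \ge\ \lambda\min_{a\ \mathrm{affine}}\int_{K_j}|u-a| .\tag{2}$$

**Lemma 1.** *The projection of $p$ is $f_0$ if and only if (2) holds with $\lambda=0$.*

By $L_1$–$L_\infty$ duality, margin $\lambda$ means that the condition of Lemma 1 survives every perturbation of $p$ that has sup norm at most $\lambda$ and preserves the mass and first moment of each cell. Densities with positive margin are dense among the bounded densities of the fiber (see §3).

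For $d\ge5$ and $\lambda\in[0,1]$, define

$$\rho_n(\lambda):=\frac{\log^{d-1}(en\delta^{d/2})}{n\,\delta^{(d-4)/2}},\qquad \delta:=\max\{\lambda,n^{-2/d}\}.$$

Thus $\rho_n(0)=n^{-4/d}$ and $\rho_n(1)\asymp n^{-1}\log^{d-1}n$.

**Theorem 1.** *Let $p$ have margin $\lambda\in[0,1]$ over $f_0$. If $d\ge5$, then*

$$\mathbb E\,d_X^2(\widehat f_n,f_0)\lesssim\rho_n(\lambda).$$

*For every $d\ge1$ and $\lambda>0$, we have $\mathbb E\,d_X^2(\widehat f_n,f_0)\lesssim C(\lambda)\,n^{-1}\log^{d-1}n$.*

The case $\lambda=0$ includes the well-specified bound without logarithms, which Kur and Guntuboyina (2025) announce for future work. Our concern is the rest of the fiber. The next result shows that the dependence on both $n$ and $\lambda$ is sharp.

**Theorem 2.** *For every $d\ge1$, we have $\mathbb E\,h^2(\widehat f_n,f_0)\gtrsim n^{-1}\log^{d-1}n$. If $d\ge5$ and $\|p-f_0\|_\infty\le\lambda\le1$, then*

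$$\mathbb E\,h^2(\widehat f_n,f_0)\gtrsim\rho_n(\lambda).$$

Multiplying $\lambda$ by a constant changes $\rho_n(\lambda)$ by a bounded factor. The two theorems therefore give the following.

**Corollary 1.** *Let $d\ge5$, let $q$ be a bounded density with positive margin over $f_0$, and let $p=(1-s)f_0+sq$. Uniformly in $s\in[0,1]$, with constants depending on $f_0$ and $q$,*

$$\mathbb E\,h^2(\widehat f_n,f_0)\asymp\mathbb E\,d_X^2(\widehat f_n,f_0)\asymp\rho_n(s).$$

For a single piece, the proof of Theorem 1 also gives a linear expansion, and hence asymptotic normality.

**Corollary 2.** *Let $d\geq1$ and $k=1$, and let $p$ have positive margin. If $\mu$ and $\Sigma_0$ are the mean and covariance of $f_0$, then*

$$\int\Big|\widehat f_n(x)-f_0(x)\big(1+\langle\Sigma_0^{-1}(\bar X_n-\mu),x-\mu\rangle\big)\Big|\,dx=O_P\big(n^{-1}\log^{d-1}n\big).$$

With several pieces the interfaces between cells move, and we impose one more condition.

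**Definition 2.** *The density $p$ is* regular *over $f_0$ if it is continuous on $\mathcal P$, has positive margin, and satisfies $p>f_0$ on $\partial K_1\cup\dots\cup\partial K_k$.*

Let $\theta_0=(a_1,\dots,a_k)\in\mathbb R^{k(d+1)}$. For a $k$-tuple $b$ of affine functions, put $\bar b:=\sum_jb_j\mathbf 1_{K_j}$. Define symmetric matrices $\Sigma$ and $H$ by $b^\top\Sigma b=\operatorname{Var}\bar b(X_1)$ and

$$b^\top Hb=\int\bar b^{\,2}f_0+\sum_{i<j}\int_{K_i\cap K_j}\frac{(b_i-b_j)^2\,(p-f_0)}{\|\nabla a_i-\nabla a_j\|}\,d\mathcal H^{d-1},$$

where $\mathcal H^{d-1}$ is surface measure. If $p$ is regular, then $H$ is positive definite.

**Theorem 3.** *Let $d\ge1$ and let $p$ be regular over $f_0$. There are random affine functions $\widehat\theta=(\widehat a_1,\dots,\widehat a_k)$ and a constant $C=C(p)$ such that the following hold.*

1. *Almost surely, for all large $n$, we have $\widehat f_n=\exp(-\max_j\widehat a_j)$ on $\mathcal P\setminus E_n$, where $|E_n|+\mathbb P_n(E_n)\le C\log^d n/n$.*
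2. *The estimator $\bar f_{n,k}$ exists with probability tending to one, and $\int|\widehat f_n-\bar f_{n,k}|=o_P(n^{-1/2})$.*
3. *We have $\sqrt n(\widehat\theta-\theta_0)\Rightarrow Z\sim N(0,H^{-1}\Sigma H^{-1})$, and $\sqrt n(\widehat f_n-f_0)\Rightarrow-f_0\bar Z$ in $L_1$.*

In particular, the number of affine pieces of $\log\widehat f_n$ with volume above $n^{-1/2}$ is eventually equal to $k$.

**Theorem 4.** *Among the continuous densities on $\mathcal P$, those that are regular over some density with exactly $k$ pieces form an open set for the sup norm. Every $f_0$ with $k$ pieces lies in the closure of this set and is the projection of one of its members.*

## 3 Discussion

We give two examples, both verified in §B.

*Example 1.* Let $f_0$ be any density of the form (1). On $K_j$, let $N$ be the gauge of $K_j$ about its centroid, so that $N=0$ at the centroid and $N=1$ on $\partial K_j$. For $0<s\le\min_{\mathcal P}f_0$, the density

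$$p_s=f_0+s\Big(N-\frac d{d+1}\Big)$$

is regular, with margin $s/((d+1)(d+2))$. Mixing any density of the fiber with a small amount of $p_s$ gives a positive margin.

*Example 2.* On the cube, let $p$ be a product of positive, continuous, strictly log-convex densities, such as truncated Pareto densities. Its projection is log-affine and its margin is positive. Thus the risk is of order $n^{-1}\log^{d-1}n$ in every dimension, and Corollary 2 applies.

The rate $\rho_n$ has a simple explanation. In a region of volume $v$, the sample rewards convex perturbations of $-\log f_0$ at relative strength $(nv)^{-2/d}$. The margin charges them at strength $\lambda$, as an $L_1$ penalty would. Overfitting is therefore confined to boundary caps of volume $v\lesssim\lambda^{-d/2}/n$. These caps fill volume about $v\log^{d-1}(e/v)$ (cf. Bárány and Larman, 1988), and multiplying by $\lambda^2$ gives $\rho_n(\lambda)$.

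Faster convergence under misspecification is known in one dimension: Jankowski (2014) showed that the Grenander estimator has rate $\sqrt n$ at misspecified points. Robeva et al. (2019) describe how the cells of the log-concave MLE depend on weights placed on a fixed finite set. Theorem 3(1) is an infinite-dimensional analogue of active-set identification under strict complementarity (Hare and Lewis, 2004). Inequalities like (2) also occur as stability conditions in toric geometry (Donaldson, 2002).

Dyadic decompositions near the boundary of a polytope were used by Gao and Wellner (2017) and Feng et al. (2021). Our lower bound perturbs a strongly convex function on regions without data, following Birgé and Massart (1993) and Kur and Guntuboyina (2025, Lemma 12).

The main obstacle in the upper bound is that $\log\widehat f_n$ is unbounded below. Kur and Guntuboyina restrict it to a common inner polytope. That does not suit (2), which applies only to functions that are convex on a whole cell. We instead truncate $-\log \widehat f_n$ while keeping it convex, and control the loss by mixed volumes (Lemma 2).

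## 4 Future Work and Open Problems

Our constants depend on $f_0$, and we have not tracked their growth in $k$. We also do not know whether positive margin alone implies Theorem 3(1), even for $k=1$.

At points of the fiber with no positive margin, Theorems 1 and 2 only place the risk between $n^{-1}\log^{d-1}n$ and $n^{-4/d}$ for $d\ge5$. It would be interesting to know which rates occur there.

Finally, one could try to create a margin in the well-specified problem by dispersing the data on purpose. Doing so without moving the projection seems to require knowledge of the cells, so our results do not settle Conjecture 2 of Kur and Guntuboyina (2025).

## 5 Proof of Theorem 1

**Notations:** We write $\mathbb P_0$ for the law of $f_0$ and $\mathbb Qg=\int g\,d\mathbb Q$. Let $\widehat\phi=-\log\widehat f_n$ and $\Phi(x)=e^{-x}-1+x$, and note that $\Phi(x)\ge\frac13\min\{x^2,1\}$. Constants $c,C$ may change from line to line. To treat all dimensions at once, in this section we set $D=\max\{d,5\}$ and $\delta=\max\{\lambda,n^{-2/D}\}$.

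### 5.1 Step I: Bounding the MLE from above

Apply (F1) with $\Delta=\pm\widehat\phi$ to obtain

$$\mathbb P_n\widehat\phi=\int\widehat\phi\,\widehat f_n\le\min\widehat\phi+d .$$

For the inequality, put $\psi=\widehat\phi-\min\widehat\phi$. Convexity gives $\int e^{-s\psi}\le s^{-d}\int e^{-\psi}$ for $0<s\le1$, and we differentiate at $s=1$.

By Markov's inequality, at least $n/2$ observations lie in the convex set $\{\psi\le2d\}$. This set has volume at most $e^{2d}/\|\widehat f_n\|_\infty$. Among these observations, choose $d+1$ that span a simplex of maximal volume. The others have barycentric coordinates in $[-1,1]$, so they lie in a set of at most $2^dd!$ times its volume.

A union bound gives, for $t\ge C$ and $n\ge4(d+1)$,

$$\Pr(\|\widehat f_n\|_\infty>t)\le n^{d+1}2^n(C/t)^{n/2-d-1}\le(C'/t)^{n/4}.$$

Let $\mathcal E=\{\|\widehat f_n\|_\infty\le eC'\}$. Since $d_X^2\le\log(\|\widehat f_n\|_\infty/\min_{\mathcal P} f_0)$, the complement of $\mathcal E$ contributes $O(e^{-n/4})$ to the risk.

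### 5.2 Step II: The convex truncation lemma

**Lemma 2.** *Let $K\subset\mathbb R^d$ be a convex body, let $v:K\to[0,\infty]$ be convex with $\inf v=0$, and let $T>0$. There is a convex $\tilde v$ with $0\le\tilde v\le\min\{v,T\}$ such that*

$$|\{\tilde v<t\le v\}|\le\frac{d\cdot t}{T}\,|\{v\ge t\}|\qquad\text{for all }t>0.$$

*Proof.* Take the convex envelope of $\min\{v,T\}$:

$$\tilde v(x)=\inf\big\{(1-s)v(y)+sT:\ x=(1-s)y+sz,\ \ y,z\in K,\ v(y)<\infty,\ s\in[0,1]\big\}.$$

We may assume that $\sigma:=t/T<1$. Let $A=\{v<t\}$. If $\tilde v(x)<t$, then some representation of $x$ has $s<\sigma$ and $y\in A$. Since $A\subset K$, it follows that

$$A\subset\{\tilde v<t\}\subset(1-\sigma)A+\sigma K .$$

By (F4), the last set has volume at most

$$(1-\sigma)^d|A|+\big(1-(1-\sigma)^d\big)|K|\le|A|+d\cdot\sigma\,|K\setminus A|.\qquad\square$$

**Lemma 3.** *Let $K$ be a cell, $R\geq0$, and $u:K\to[-R,\infty]$ convex. There is a convex $\tilde u\le u$ with $|\tilde u|\le C(R)$ and*

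$$\int_K(e^{-\tilde u}-e^{-u})f_0\le\frac12\int_K\Phi(\tilde u)f_0 .$$

*Proof.* Let $m=\inf u$. If $m\ge2$, take $\tilde u=2$. Otherwise apply Lemma 2 to $v=u-m$ with $T\ge2d$, and set $\tilde u=m+\tilde v$.

The function $t\mapsto|\{v\ge t\}|$ is nonincreasing, and for $t\le1$ it is at most $2|\{\tilde v\ge t\}|$. Hence

$$\int_K(e^{-\tilde v}-e^{-v})\le\frac dT\int_0^\infty te^{-t}|\{v\ge t\}|\,dt\le\frac{3d}T\int_0^1t\,|\{v\ge t\}|\,dt\le\frac{3d}T\int_K\min\{\tilde v^2,1\}.$$

Next, $|\tilde u|\ge|m|/4$ on a set of volume at least $2^{-d-1}|K|$. This is clear if $m\ge0$, or if $\{\tilde u\ge|m|/4\}$ covers half of $K$. Otherwise, pick $x_0$ with $\tilde u(x_0)\le3m/4$. Then $\tilde u\le m/4$ at every midpoint between $x_0$ and a point of $\{\tilde u<|m|/4\}$.

It follows that $\int_K\min\{\tilde v^2,1\}\le C\int_K\min\{\tilde u^2,1\}$, with $C$ depending only on $d$. The left side of the claim is therefore at most $Ce^RT^{-1}\int_K\Phi(\tilde u)f_0$. Choose $T$ large. $\square$

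### 5.3 Step III: Reducing to a penalized empirical process

On $\mathcal E$, the function $u=\log(f_0/\widehat f_n)$ is convex on each cell and bounded below by a constant. Define $\tilde u$ cell by cell using Lemma 3. Since $\mathbb P_0(e^{-u}-1)=0$,

$$\begin{aligned}d_X^2(\widehat f_n,f_0)&\le-\mathbb P_n\tilde u-\mathbb P_0(e^{-\tilde u}-1)+\tfrac12\mathbb P_0\Phi(\tilde u)\\&=(\mathbb P-\mathbb P_n)\tilde u-(\mathbb P-\mathbb P_0)\tilde u-\tfrac12\mathbb P_0\Phi(\tilde u).\end{aligned}$$

On $K_j$, write $\tilde u=b_j+w_j$, where $b_j$ is the $L_2(K_j)$ projection of $\tilde u$ onto the affine functions. This projection is a bounded operator on $L_1$ and on $L_\infty$. So $w_j$ is convex, $|w_j|\le C$, and $\|w_j\|_1\lesssim\min_a\int_{K_j}|\tilde u-a|$.

Since $\tilde u$ is bounded, $\Phi(\tilde u)\gtrsim\tilde u^2$. Using (2), we obtain on $\mathcal E$

$$d_X^2(\widehat f_n,f_0)+c\lambda\sum_j\|w_j\|_1+c\|\tilde u\|_2^2\le\sum_j(Y_j+W_j),\tag{3}$$

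where

$$Y_j=\sup_b\big\{(\mathbb P-\mathbb P_n)(b\mathbf 1_{K_j})-c\|b\|_2^2\big\},$$

$$W_j=\sup_w\big\{(\mathbb P-\mathbb P_n)(w\mathbf 1_{K_j})-c\lambda\|w\|_1-c\|w\|_2^2\big\}.$$

Here $b$ is affine, $w$ is convex with $|w|\le C$, and their norms are taken over $K_j$. Expanding $b$ in an orthonormal basis gives $\mathbb EY_j\lesssim1/n$.

### 5.4 Step IV: Localizing to boxes

By a *box* we mean a parallelepiped. We write $2B$ for the dilate of $B$ about its center.

**Lemma 4.** *For every simplex $S\subset\mathcal P$ there are countably many open boxes $B$, and disjoint sets $A_B\subset B$ covering $S$ up to a null set, such that the following hold uniformly in $S$.*

1. *The boxes $2B$ lie in $S$ and have bounded overlap.*
2. *For fixed $\alpha>0$ and all $v\in(0,1]$, $\ \sum_B\min\{(|B|/v)^\alpha,\,v/|B|\}\lesssim\log^{d-1}(e/v)$.*
3. *Each $A_B$ is a Boolean combination of a bounded number of half-spaces.*

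*Proof.* Each $x\in S$ has a relative neighborhood in $S$ that is a box. To see this, discard a barycentric coordinate that is positive at $x$, and use the other $d$ as coordinates. By compactness and affine invariance, $S$ is a union of boxes $\Pi_1,\dots,\Pi_{C(d)}$.

Identify $\Pi_l$ with $[0,1]^d$. Split $(0,1)$ into the intervals $(2^{-i-1},2^{-i})$, $i\ge1$, and their reflections about $1/2$. Let $B$ range over the products of these intervals, and put $A_B=B\setminus(\Pi_1\cup\dots\cup\Pi_{l-1})$.

Items 1 and 3 are immediate. There are $O((m+1)^{d-1})$ boxes with $|B|\asymp2^{-m}|S|$, which gives item 2. $\square$

For a fixed box, let $s_B(w)$ be the average of $|w|$ over $2B$, and define

$$\xi_B=\frac1{|B|}\sup\big\{|(\mathbb P_n-\mathbb P)(w\mathbf 1_{A_B})|:\ w\text{ convex on }2B,\ s_B(w)\le1\big\}.$$

**Lemma 5.** *We have $\mathbb E\xi_B\lesssim1$. If $n_B:=n|B|\ge1$, then $(\mathbb E\xi_B^D)^{1/D}\lesssim n_B^{-2/D}$.*

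*Proof.* Map $B$ affinely to a cube. By (F3), the functions in the supremum are uniformly bounded on $B$, which proves the first claim. They also have sup-norm $C2^{-i}$-nets on $B$ of log-cardinality at most $C2^{iD/2}$.

Chain along these nets until $2^{-i}\asymp\epsilon:=n_B^{-2/D}$. All log-cardinalities are then $O(n_B)$. A link at level $i$, multiplied by $\mathbf 1_{A_B}$, is bounded by $C2^{-i}$ and has variance at most $C4^{-i}|B|$.

By Bernstein's inequality and a union bound, level $i$ contributes at most $C2^{-i}(2^{iD/2}/n_B)^{1/2}$ to the $L_D$ norm of $\xi_B$. Since $D>4$, these terms sum to $O(\epsilon)$. The remainder is at most $C\epsilon(\mathbb P_n+\mathbb P)(B)/|B|$, whose $L_D$ norm is also $O(\epsilon)$. $\square$

### 5.5 Step V: Concluding the theorem

Triangulate $K_j$ and apply Lemma 4 to each simplex. For an admissible $w$ we have $s_B=s_B(w)\le C$, and

$$(\mathbb P-\mathbb P_n)(w\mathbf 1_{K_j})\le\sum_B|B|\xi_Bs_B,\qquad\|w\|_1\gtrsim\sum_B|B|s_B,\qquad\|w\|_2^2\gtrsim\sum_B|B|s_B^2 .$$

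Maximizing over each $s_B$ separately gives

$$W_j\lesssim\sum_B|B|\,\zeta_B,\qquad\zeta_B:=\min\{\xi_B,(\xi_B-c\lambda)_+^2\}.$$

By Lemma 5, $\mathbb E\zeta_B\lesssim n_B^{-4/D}$ for every box. If $n_B\ge1$ and $\lambda>0$, then also

$$\mathbb E\zeta_B\lesssim\lambda^{2-D}\,\mathbb E\xi_B^D\lesssim\lambda^{2-D}n_B^{-2}.$$

Put $v=\delta^{-D/2}/n\in[1/n,1]$. Use the second bound when $\delta=\lambda$ and $|B|>v$, and the first bound otherwise. If $\delta>\lambda$, then $v=1$ and $|B|\lesssim v$ for every box. In all cases,

$$|B|\,\mathbb E\zeta_B\lesssim\delta^2v\min\{(|B|/v)^{1-4/D},\,v/|B|\}.$$

Lemma 4 now gives $\mathbb EW_j\lesssim\delta^2v\log^{d-1}(e/v)$, and this quantity is at least $1/n$. For $d\ge5$ it equals $\rho_n(\lambda)$. For any $d$ and fixed $\lambda>0$ it is $O(n^{-1}\log^{d-1}n)$. Together with (3) and Step I, this proves Theorem 1. $\square$

*Proof of Corollary 2.* By Lemma 3 and Taylor's formula, on $\mathcal E$,

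$$\int|\widehat f_n-f_0(1-b_1)|\lesssim\|\tilde u\|_2^2+\|w_1\|_1 .$$

Since $d_X^2\ge0$, (3) shows that the right side is $O_P(n^{-1}\log^{d-1}n)$. By (F1), $\widehat f_n$ has mass one and mean $\bar X_n$. These two conditions give $-b_1(x)=\langle\Sigma_0^{-1}(\bar X_n-\mu),x-\mu\rangle$ up to an error of the same order. $\square$

## 6 Proof of Theorem 2

### 6.1 Step I: Coordinates adapted to a flag

Choose faces $\mathcal P=F_0\supset F_1\supset\dots\supset F_d$ with $\dim F_i=d-i$. For $1\le i\le d$, choose an affine $x_i:\mathcal P\to[0,1]$ with zero set $F_i$, and a point $z_i\in F_{i-1}\setminus F_i$.

The matrix $(x_l(z_i))$ is triangular with positive diagonal, so the $x_i$ are affine coordinates with origin $F_d$. Writing $x=\sum_it_iz_i$, we have $t_i=x_i/x_i(z_i)+O(|x_1|+\dots+|x_{i-1}|)$. Hence, for small $\eta>0$,

$$\mathcal R:=\{x\ge0:\ x_i\le\eta x_{i+1}\ (i<d),\ x_d\le\eta\}\subset\mathcal P\subset[0,1]^d .$$

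By affine equivariance, working in these coordinates changes only the constants.

For $v=2^{-m}$, let $\mathcal B_m$ be the family of boxes $\prod_i(2^{-m_i},2^{1-m_i})\subset\mathcal R$ with integer $m_i$ and $\sum_im_i=m$. These boxes are disjoint and have volume $v$. For $m\ge m_0$ there are at least $cm^{d-1}$ of them.

### 6.2 Step II: The mass outside the convex hull

Take $v\asymp1/n$. Each $B\in\mathcal B_m$ lies in the half-space $\{\sum_i2^{m_i}x_i\le2d\}$, which has $\mathbb P$-measure $O(1/n)$. With probability at least $c$, this half-space contains no observation, and then $\widehat f_n=0$ on $B$. Summing over $B$ proves the first claim.

### 6.3 Step III: A convex test function

Let $d\ge5$, and let $\kappa>0$ be a small constant. Choose $v=2^{-m}$ with $\frac12\kappa\delta^{-d/2}<nv\le\kappa\delta^{-d/2}$. Then $v\le\kappa$, so $m\ge m_0$.

If $nv<1$, then $\delta$ is bounded below and Step II suffices. Otherwise, put $V=vm^{d-1}$ and $\ell=\lceil(nv)^{1/d}\rceil$, so that $\ell^{-2}\ge\frac14\kappa^{-2/d}\delta$. Define

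$$G(x)=(x_1\cdots x_d/v)^{1/d},\qquad U_0=(3-G)_+^2 .$$

Since $G$ is concave, $U_0$ is convex. It is bounded by $9$, and its support in $[0,1]^d$ has volume $O(V)$.

On $B\in\mathcal B_m$, use the coordinates $y_i=2^{m_i}x_i\in(1,2)$. There $1<G<2$, and the matrix $(y_iy_l\,\partial_{y_i}\partial_{y_l}U_0)$ has eigenvalues $2G^2/d$ and $2G(3-G)/d$. Thus $\nabla_y^2U_0\succeq I/(2d)$.

Fix a nonzero smooth $\beta\ge0$, compactly supported in $(0,1)^d$, with $\|\nabla^2\beta\|\le1/(2d)$. Split each $B\in\mathcal B_m$ into $\ell^d$ congruent boxes. On each small box that contains no observation, add $\ell^{-2}\beta(\ell(y-y_0))$ to $U_0$, where $y_0$ is its lower corner.

The resulting function $U$ is convex and bounded, has the same support as $U_0$, and agrees with $U_0$ at the data. By (F1), $\int U\widehat f_n\le\mathbb P_nU_0$. Each small box has volume at most $1/n$, so it is empty with probability at least $c$. Therefore

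$$\mathbb E\int U(f_0-\widehat f_n)\ge\mathbb E\int(U-U_0)f_0-\int U_0(p-f_0)\ge c\ell^{-2}V-C\delta V\ge\delta V,$$

provided that $\kappa$ is small enough.

On the other hand, $f_0-\widehat f_n\le2\sqrt{f_0}\,(\sqrt{f_0}-\widehat f_n^{1/2})$. By Cauchy–Schwarz, $\int U(f_0-\widehat f_n)\lesssim\sqrt V\,h(\widehat f_n,f_0)$. Hence $\mathbb Eh^2\gtrsim\delta^2V\gtrsim\rho_n(\lambda)$. $\square$

## 7 Proofs of Theorems 3 and 4

In this section $p$ is regular, and constants may depend on $p$. Fix $z_j\in\operatorname{int}K_j$ and write $K_j^\tau=z_j+\tau(K_j-z_j)$. By continuity, there are $\tau\in(0,1)$ and $\gamma>0$ such that

$$p\ge f_0+\gamma\quad\text{on }\mathcal P\setminus\textstyle\bigcup_jK_j^\tau .\tag{4}$$

Fix $\sigma\in(\tau,1)$.

### 7.1 Step I: A bounded convex minorant

**Lemma 6.** *There are constants $L\ge1$ and $c>0$ with the following property. Let $v$ be a $[0,\infty]$-valued convex function on a convex neighborhood of $K_j^\sigma$, with $v(z_j)=0$ and $v\le t$ on $K_j^\sigma$. Then $v$ has a convex minorant $v^\circ:\mathcal P\to[0,Lt]$ that equals $v$ on $K_j^\tau$ and satisfies*

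$$\int_{K_j}v^\circ(p-f_0)\ge c\int_{K_j}v^\circ .$$

*Proof.* Let $v^\circ$ be the supremum of the affine functions that support $v$ at points of $K_j^\tau$. Their slopes are $O(t)$, and the zero function is among them. This gives every claim except the displayed one.

Let $a$ be affine and put $\epsilon=\int_{K_j}|v^\circ-a|$. By (F3), near $z_j$ the convex function $v^\circ-a$ is bounded by $C\epsilon$ and is $C\epsilon$-Lipschitz. The function $-a$ supports it at $z_j$, so $|a|\lesssim\epsilon$ on $K_j$. Hence $\int_{K_j}v^\circ\lesssim\epsilon$, and (2) finishes the proof. $\square$

### 7.2 Step II: Exact identification of the pieces

The next lemma is deterministic.

**Lemma 7.** *Let $\mathbb Q_n$ be probability measures on $\mathcal P$ that converge weakly to $\mathbb P$, and let $f_n=e^{-\phi_n}$ be their projections. For large $n$ there are affine functions $a_{n,j}\to a_j$ such that $\psi_n:=\max_ja_{n,j}\le\phi_n$. Moreover, the set $E_n:=\{x\in\mathcal P:\phi_n(x)>\psi_n(x)\}$ is disjoint from $\bigcup_jK_j^\sigma$, and*

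$$\mathbb Q_n(E_n)\le\mathbb P(E_n)-\tfrac\gamma2|E_n| .\tag{5}$$

*Proof.* By (F2), $\phi_n\to\phi_0$ locally uniformly in $\operatorname{int}\mathcal P$. Let $a_{n,j}$ support $\phi_n$ at $z_j$. Then $a_{n,j}\to a_j$, and $f_n\le e^{-\psi_n}\le f_0+o(1)$ uniformly on $\mathcal P$.

Put $r_j=\phi_n-a_{n,j}$ and $r=\min_jr_j=\phi_n-\psi_n$. Each $r_j$ is convex and nonnegative. On any compact subset of $\operatorname{int}K_j$, we have $r=r_j$ for large $n$.

For every $t>0$, the function $\phi_n-\min\{r,t\}=\max\{\psi_n,\phi_n-t\}$ is convex. So (F1) gives

$$\int\min\{r,t\}\,d\mathbb Q_n\le\int\min\{r,t\}\,f_n .\tag{6}$$

Suppose that $t_n:=\max_j\max_{K_j^\sigma}r_j>0$ along a subsequence. Set $g_j=\min\{r_j/t_n,L\}$ and $g=\min_jg_j$. The sublevel sets of $g$ are unions of $k$ convex sets. By (F5) and inclusion–exclusion, $(\mathbb Q_n-\mathbb P)g\to0$. Hence (6) with $t=Lt_n$ yields

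$$\sum_j\int_{K_j}g_j(p-f_0)\le o(1).\tag{7}$$

Apply Lemma 6 to $v=r_j/t_n$. The difference $g_j-v^\circ$ is nonnegative and vanishes on $K_j^\tau$. By (4),

$$\int_{K_j}g_j(p-f_0)\ge c\int_{K_j}v^\circ+\gamma\int_{K_j}(g_j-v^\circ)\ge\min\{c,\gamma\}\int_{K_j}g_j .$$

For some $j$, we have $r_j=t_n$ at a point of $K_j^\sigma$. By convexity, $g_j\ge1$ on a half-space through that point, so $\int_{K_j}g_j\gtrsim1$. This contradicts (7).

Thus, for large $n$, the set $E_n$ misses $\bigcup_jK_j^\sigma$. Divide (6) by $t$ and let $t\downarrow0$. We obtain $\mathbb Q_n(E_n)\le\int_{E_n}f_n\le\int_{E_n}(f_0+\gamma/2)$, and (5) follows from (4). $\square$

### 7.3 Step III: The size of the exceptional set

**Lemma 8.** *For every $\eta>0$ there is a constant $C$ such that, almost surely for large $n$, all open simplices $S\subset\mathcal P$ and all closed convex sets $F$ satisfy*

$$(\mathbb P-\mathbb P_n)(S\setminus F)\le\eta\,|S\setminus F|+C\log^dn/n .$$

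*Proof.* Use the boxes of Lemma 4. Only boxes $B\not\subset F$ contribute. For such a box, separate a point $x\in B\setminus F$ from $F$ by a hyperplane. The translate of $B$ centered at $x$ lies in $2B$, so $|2B\setminus F|\ge|B|/2$. By bounded overlap,

$$\sum_{B\not\subset F}|B|\lesssim|S\setminus F| .$$

Split $B$ into $\ell^d$ congruent boxes. Those that meet both $F$ and its complement have total volume $O(|B|/\ell)$. Let $A$ be the intersection of $A_B$ with the union of the small boxes that miss $F$. For fixed $\ell$, all such sets $A$ belong to one VC class. By (F5),

$$(\mathbb P-\mathbb P_n)(A_B\setminus F)\le C|B|/\ell+C(\ell)\sqrt{|B|\log n/n}.$$

This is at most $2C|B|/\ell$ when $|B|\ge C'(\ell)\log n/n$. By Lemma 4(2) with $\alpha=1$, the remaining boxes have total volume $O(\log^dn/n)$. Sum over $B$, with $\ell$ chosen large in terms of $\eta$. $\square$

Almost surely $\mathbb P_n\Rightarrow\mathbb P$, so Lemma 7 applies to $\mathbb Q_n=\mathbb P_n$. Set $\widehat a_j=a_{n,j}$.

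The polytope $\{x\in\mathcal P:\psi_n=\widehat a_j\}$ has a bounded number of facets, so it has a triangulation with a bounded number of simplices. In each of them, $E_n$ is the complement of the convex set $\{r_j=0\}$. Apply Lemma 8 with $\eta=\gamma/4$ to their interiors and compare with (5):

$$\tfrac\gamma2|E_n|\le(\mathbb P-\mathbb P_n)(E_n)\le\tfrac\gamma4|E_n|+C\log^dn/n .$$

Also $\mathbb P_n(E_n)\le M|E_n|$ by (5). This proves Theorem 3(1).

### 7.4 Step IV: Comparing with the restricted MLE

For a $k$-tuple $\theta$ of affine functions, write $\phi_\theta=\max_j\theta_j$ and $\|\theta\|=\max_j\sup_{\mathcal P}|\theta_j|$. Define $\mathcal L_n(\phi)=\mathbb P_n\phi+\int_{\mathcal P}e^{-\phi}$, and define $\mathcal L$ likewise with $\mathbb P$.

**Lemma 9.** *As $b\to0$, $\ \mathcal L(\phi_{\theta_0+b})-\mathcal L(\phi_0)=\frac12b^\top Hb+o(\|b\|^2)$.*

*Proof.* Write $\phi_{\theta_0+b}-\phi_0=\bar b+e_b$. On $K_i$,

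$$e_b=\max_{j}\big(b_j-b_i-(a_i-a_j)\big)_+ .$$

This is $O(\|b\|)$ and is supported on a set of volume $O(\|b\|)$. Applying (2) to $\pm b_j$ gives $\int\bar b(p-f_0)=0$. The difference in the lemma therefore equals

$$\int e_b(p-f_0)+\int\Phi(\bar b+e_b)f_0=\int e_b(p-f_0)+\frac12\int\bar b^{\,2}f_0+O(\|b\|^3).$$

For $j\ne i$, the $j$-th term of $e_b$ is supported in a slab $\{x\in K_i:a_i-a_j\le2\|b\|\}$. This slab has volume $O(\|b\|^2)$ unless $K_i\cap K_j$ is a facet of $K_i$. Distinct $j$ give distinct facets, and the corresponding slabs overlap in volume $O(\|b\|^2)$. We may thus replace the maximum by a sum, at a cost of $O(\|b\|^3)$.

Integrate in the direction normal to the facet. By continuity of $p$, the pair $(i,j)$ contributes

$$\frac12\int_{K_i\cap K_j}\frac{(b_j-b_i)_+^2\,(p-f_0)}{\|\nabla a_i-\nabla a_j\|}\,d\mathcal H^{d-1}+o(\|b\|^2).$$

Summing over ordered pairs proves the lemma. $\square$

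Let $\Theta$ be a closed ball about $\theta_0$, of radius at most $1/2$, on which $\theta_0$ is the unique minimizer of $\mathcal L(\phi_\theta)$. Let $\theta_n^*$ minimize $\mathcal L_n(\phi_\theta)$ over $\Theta$. It is consistent by the uniform law of large numbers.

The criterion $m_\theta(x)=\phi_\theta(x)+\int_{\mathcal P}e^{-\phi_\theta}$ is uniformly Lipschitz on $\Theta$. For almost every $x$, its derivative $\dot m(x)$ at $\theta_0$ is the linear form $b\mapsto\bar b(x)-\mathbb P\bar b$, which has covariance $\Sigma$. By Lemma 9 and (F6),

$$\sqrt n(\theta_n^*-\theta_0)=-H^{-1}\sqrt n\,\mathbb P_n\dot m+o_P(1).\tag{8}$$

*The estimator $\widehat\theta$ has the same expansion.* Put $s=\|\theta_n^*-\widehat\theta\|$, and consider the convex function

$$\phi'=\max\{\phi_{\theta_n^*},\ \widehat\phi-s\}.$$

On $\mathcal P\setminus E_n$ we have $\widehat\phi=\phi_{\widehat\theta}$ and $\phi'=\phi_{\theta_n^*}$. On all of $\mathcal P$ we have $\widehat\phi-s\le\phi'\le\widehat\phi+s$, because $\phi_{\widehat\theta}\le\widehat\phi$. By optimality of $\widehat\phi$,

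$$0\le\mathcal L_n(\phi')-\mathcal L_n(\widehat\phi)\le\mathcal L_n(\phi_{\theta_n^*})-\mathcal L_n(\phi_{\widehat\theta})+Cs\big(\mathbb P_n(E_n)+|E_n|\big).$$

Since $\widehat\phi=\widehat a_j$ on $K_j^\sigma$, we have $\|\widehat\theta-\theta_0\|\lesssim h(\widehat f_n,f_0)$. Theorem 1 and (8) then give $s=O_P(n^{-1/3})$. By Step III, the last term in the display is $o_P(1/n)$. So (F6) applies to $\widehat\theta$, and (8) holds for it as well.

Finally, $\int_{\mathcal P}|\widehat f_n-e^{-\phi_{\widehat\theta}}|\lesssim|E_n|$. The map $\theta\mapsto e^{-\phi_\theta}\in L_1(\mathcal P)$ is Lipschitz on $\Theta$, and its derivative at $\theta_0$ is $b\mapsto-f_0\bar b$. This proves Theorem 3(3), and it shows that $\int_{\mathcal P}|\widehat f_n-e^{-\phi_{\theta_n^*}}|=o_P(n^{-1/2})$.

*The minimizer $\theta_n^*$ is global.* Let $f\in\mathcal G(k,\mathcal P)$ have likelihood at least that of $f_0$. By (F1),

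$$h^2(\widehat f_n,f)\le\mathbb P_n\log(\widehat f_n/f)\le d_X^2(\widehat f_n,f_0).$$

So $h(f,f_0)=o_P(1)$, uniformly over such $f$. A log-concave density is its own projection. By (F2), an affine piece of $-\log f$ that is active at $z_j$ must therefore be close to $a_j$. This accounts for all $k$ pieces.

With probability tending to one, every such $f$ thus has its parameter in $\Theta$, after relabeling. An interior minimizer over $\Theta$ defines a probability density, since a constant can be added to all of its pieces. Hence $\bar f_{n,k}$ exists, and any choice of it is of the form $e^{-\phi_{\theta_n^*}}\mathbf 1_{\mathcal P}$. This proves Theorem 3(2). $\square$

### 7.5 Step V: Proof of Theorem 4

Let $q_n\to p$ uniformly, where the $q_n$ are continuous densities on $\mathcal P$. By (5), $\frac\gamma2|E_n|\le\|q_n-p\|_\infty|E_n|$. So for large $n$ we have $|E_n|=0$, and the projection of $q_n$ is $f_n=e^{-\psi_n}\mathbf 1_{\mathcal P}$.

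Its cells $K_{n,j}$ contain fixed neighborhoods of the sets $K_j^\sigma$, and $|K_{n,j}\triangle K_j|\to0$. By (4), $q_n\ge f_n+\gamma/2$ on $\mathcal P\setminus\bigcup_jK_j^\tau$, and in particular on the boundaries of the new cells.

It remains to check the margin. Let $v$ be bounded and convex on $K_{n,j}$. By Lemma 1, affine functions integrate to zero against $q_n-f_n$ on this cell. We may therefore assume that $v\ge0$ and $v(z_j)=0$.

By (F3), $t:=\max_{K_j^\sigma}v\lesssim\int_{K_{n,j}}v$. With $v^\circ$ from Lemma 6,

$$\int_{K_{n,j}}v(q_n-f_n)\ge c\int_{K_{n,j}}v^\circ-o(1)\,t+\frac\gamma2\int_{K_{n,j}}(v-v^\circ)\gtrsim\int_{K_{n,j}}v,$$

where the $o(1)$ is uniform in $v$. Thus $q_n$ is regular for large $n$, which proves openness. The last assertion of the theorem follows from Example 1. $\square$

## A Preliminaries

**(F1)** (Dümbgen et al., 2011, Theorem 2.2 and Remark 2.3.) Let $\mathbb Q$ be a probability measure on $\mathcal P$ that is not supported on a hyperplane. The functional $\phi\mapsto\mathbb Q\phi+\int e^{-\phi}$ has a unique minimizer $\phi_{\mathbb Q}$ among closed coercive convex functions. The projection of $\mathbb Q$ is $f_{\mathbb Q}=e^{-\phi_{\mathbb Q}}$, and it vanishes outside the convex hull of the support of $\mathbb Q$.

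If $\Delta$ is bounded on $\{f_{\mathbb Q}>0\}$ and $\phi_{\mathbb Q}+s\Delta$ is closed and convex for some $s>0$, then $\int\Delta f_{\mathbb Q}\le\mathbb Q\Delta$. In particular, $h^2(\widehat f_n,f)\le KL(\widehat f_n\|f)\le\mathbb P_n\log(\widehat f_n/f)$ for every $f\in\mathcal G(k,\mathcal P)$.

**(F2)** (Dümbgen et al., 2011, Theorem 2.15.) If $\mathbb Q_n\Rightarrow\mathbb Q$ on $\mathcal P$, with $\mathbb Q$ as in (F1), then $f_{\mathbb Q_n}$ exists for large $n$. It converges to $f_{\mathbb Q}$ locally uniformly in the interior of $\{f_{\mathbb Q}>0\}$.

**(F3)** On a compact subset of a bounded open convex set, the sup norm and Lipschitz constant of a convex function are at most a constant times its $L_1$ norm on the open set (Evans and Gariepy, 1992, §6.3). Uniformly bounded, uniformly Lipschitz convex functions on a cube have sup-norm $\epsilon$-entropy $O(\epsilon^{-d/2})$ (Bronshtein, 1976).

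**(F4)** (Schneider, 2014, §5.1.) For nonempty bounded convex sets $A\subset K$ and $\sigma\in[0,1]$,

$$|(1-\sigma)A+\sigma K|=\sum_{i=0}^d\binom di(1-\sigma)^{d-i}\sigma^iV_i,$$

where the mixed volumes satisfy $V_0=|A|$ and $V_i\le|K|$.

**(F5)** If $\mathbb Q_n\Rightarrow\mathbb P$ and $\mathbb P$ has a density, then $\mathbb Q_n-\mathbb P\to0$ uniformly over measurable convex sets (Ranga Rao, 1962). For a VC class, almost surely for large $n$, every set $A$ in the class satisfies $(\mathbb P-\mathbb P_n)(A)\le C\sqrt{\mathbb P(A)\log n/n}$. This follows from the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) and the Borel–Cantelli lemma.

**(F6)** (van der Vaart, 1998, Theorem 5.23.) Let $m_\theta(x)$ be Lipschitz in $\theta$ near $\theta_0$, uniformly in $x$, and differentiable at $\theta_0$ for $\mathbb P$-almost every $x$, with derivative $\dot m$. Suppose that $\mathbb Pm_\theta$ has a second-order expansion at its minimizer $\theta_0$, with nonsingular Hessian $H$. If $\theta_n\to\theta_0$ in probability and $\mathbb P_nm_{\theta_n}\le\inf_\theta\mathbb P_nm_\theta+o_P(1/n)$, then $\sqrt n(\theta_n-\theta_0)=-H^{-1}\sqrt n\,\mathbb P_n\dot m+o_P(1)$.

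## B Loose Ends

### B.1 Proof of Lemma 1

Assume (2) with $\lambda=0$, and let $f\in\mathcal F_d$. On each cell, $u=\log(f_0/f)$ is an increasing limit of bounded convex functions. Hence $\mathbb Pu\ge\mathbb P_0u\ge\mathbb P_0(1-e^{-u})\ge0$, so $f_0$ is the projection.

Conversely, let $f_0$ be the projection, and let $u$ be convex and Lipschitz on $\mathbb R^d$. The function $\phi_s=\max\{a_j+su,\max_{i\ne j}a_i\}$ is convex. As $s\downarrow0$, $(\phi_s-\phi_0)/s\to u\mathbf 1_{K_j}$ boundedly and almost everywhere on $\mathcal P$. Differentiating the functional in (F1) gives $\int_{K_j}u(p-f_0)\ge0$. Every bounded convex function on $K_j$ is a bounded, almost everywhere limit of such functions $u$. $\square$

### B.2 Example 1

Place the centroid of a cell $K$ at the origin. On $K$,

$$N-\frac d{d+1}=\int_0^1(t^d-\mathbf 1_{tK})\,dt .$$

This function is orthogonal to affine functions, so in (2) we may assume that $u\ge0$ and $u(0)=0$. Convexity gives $\int_{tK}u\le t^{d+1}\int_Ku$. Therefore

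$$\int_Ku\,(p_s-f_0)\ge s\int_0^1t^d(1-t)\,dt\int_Ku=\frac s{(d+1)(d+2)}\int_Ku .$$

Since $N=1$ on all cell boundaries, $p_s$ is continuous and exceeds $f_0$ there. $\square$

### B.3 Example 2

Write $p=\prod_ip_i$. Let $f_i$ be the log-affine density with the same mean as $p_i$, and put $f_0=\prod_if_i$. The difference $p_i-f_i$ is orthogonal to affine functions, and $\log(p_i/f_i)$ is strictly convex. So $p_i-f_i$ has sign pattern $+,-,+$, and it is positive at both endpoints.

Couple $Y_i\sim f_i$ with $Y_i'\sim p_i$ as follows. Leave the mass $\min\{p_i,f_i\}$ in place. Send the remaining mass at $y$ to the mixture, with mean $y$, of the normalized left and right parts of $(p_i-f_i)_+$. The mixing weights are affine in $y$ and bounded away from zero. The second marginal is $p_i$ because masses and means agree.

Take these couplings independently, so that $\mathbb E[Y'\mid Y]=Y$. If $a_Y$ supports a bounded convex $u$ at $Y$, then

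$$\int u\,(p-f_0)=\mathbb E\,\mathbb E\big[(u-a_Y)(Y')\mid Y\big].$$

For $Y$ in a fixed set of positive probability, the conditional law of $Y'$ dominates a fixed multiple of Lebesgue measure on small cubes at all $2^d$ corners.

A nonnegative convex function on an interval has integral at most a constant times its integral over two fixed end segments. Applying this one coordinate at a time, the integral of $u-a_Y$ over the corner cubes is at least $c\int|u-a_Y|$. This proves (2) with some $\lambda>0$. $\square$
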